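# A short proof of the oracle inequality for the jump coefficient of a diffusion with jumps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Schmisser's oracle inequality for the empirical risk of the penalized least-squares estimator of $\xi^4$, where $\xi$ is the jump coefficient of a stationary jump diffusion observed $n$ times with step $\Delta$. The coefficients are Lipschitz, the drift is elastic, the noise coefficients are bounded above and below, the Lévy measure has all moments, and the approximation spaces are nested and localized. One Gaussian integral replaces Talagrand's inequality, the coupling and the truncation of the jumps. The result holds for every penalty factor $\kappa>1$, provided $n\Delta\ge K\ln n$ for a constant $K$ depending on the model and on $\kappa$. The original statement omits this condition, and we show that it is false without it.

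**Keywords:** jump diffusions, model selection, self-normalized martingales.
**Subject classification:** 62G05, 62M05.

## 1 Introduction

Let $(X_t)_{t\ge0}$ solve

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t+\xi(X_{t^-})\,dL_t,\tag{1}$$

where $W$ is a Brownian motion, $L$ is a centred pure jump Lévy process with Lévy measure $\nu$, and $X_0,W,L$ are independent. The data are $X_{k\Delta}$ for $k\le n+1$, and the target is $\xi^4$ on a compact interval $A$.

Bandi and Nguyen (2003) estimate this function by kernel smoothing of the fourth powers of the increments. Schmisser's paper *Non parametric estimation of the jump coefficient of a diffusion with jumps*, cited below as [S], regresses the same quantities on nested linear spaces and selects the dimension by a penalty. This is the method developed by Comte et al. (2007) for continuous diffusions and by Schmisser (2014, 2019) for the other coefficients of (1). Baraud et al. (2001) treat regression with a mixing design.

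The main result of [S], Theorem 8, is an oracle inequality for the selected estimator. Its proof bounds the increments on an event of high probability, couples blocks of observations with independent ones, and applies Talagrand's inequality. The tail bounds, the concentration inequality and a comparison of empirical and integral norms are imported from earlier papers.

The proof below needs none of these results. Beyond elementary facts, it uses only Itô's formula and the exponential ergodicity of (1). The noise in a space of dimension $D$ is a martingale in $\mathbb R^D$. A Gaussian integral with covariance $D^{-1/2}I$ bounds its norm in terms of its quadratic variation. At this scale, a single variance computation in the largest space controls all the spaces at once. The comparison of norms follows from a one-step inequality for the semigroup.

The argument works for every penalty factor $\kappa>1$. It does not use Assumption A3 of [S], which requires sub-exponential jumps, a Blumenthal–Getoor index below 2 and polynomial decay of $\Delta$.

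Our theorem has one hypothesis that is not written in [S], namely $n\Delta\ge K\ln n$. It holds for large $n$ whenever $n\Delta/\ln n\to\infty$, that is, whenever the upper limit on the dimensions tends to infinity. A growth condition is implicit in [S], whose Lemma 14 is taken from Comte et al. (2007), where $n\Delta/\ln^2n\to\infty$ is assumed. Proposition 7 shows that our hypothesis cannot be removed.

The tools are classical. The exponential supermartingale is that of Delyon (2009); see also Bercu and Touati (2019). Integrating it against a Gaussian law is the method of mixtures of Robbins and Siegmund (1970), in the vector form found in de la Peña et al. (2009) and Abbasi-Yadkori et al. (2011). Hsu et al. (2012) obtain bounds in terms of a trace and an operator norm by Gaussian integration. Delattre and Gaïffas (2011) use self-normalization for adaptive regression with martingale noise. Our semigroup inequality is an elementary case of the multiplicative ergodic theory of Kontoyiannis and Meyn (2003). What is new here is the way these tools are combined, together with the counterexample.

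Section 2 describes the model, Section 3 states the results, and Section 4 proves them. The proof of the main theorem occupies Sections 4.1–4.4.

**Notation.** Throughout, $n\ge3$ and $0<\Delta\le1$. The constants $c,C>0$, and those implied by $\lesssim$, do not depend on $n$, $\Delta$ or $m$. We write $I_j=\int z^j\nu(dz)$, and $\pi(u)$ for the integral of $u$ under the stationary law. We set $\|t\|_\pi^2=\pi(t^2\mathbf 1_A)$ and $\|t\|_n^2=\frac1n\sum_{k=1}^nt^2(X_{k\Delta})$, with inner product $\langle\cdot,\cdot\rangle_n$. The operator and Frobenius norms of a matrix are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm F}$.

## 2 Model and assumptions

The assumptions keep the labels they have in [S].

**Assumption A1.**

a. $b$, $\sigma$ and $\xi$ are Lipschitz.

b. $xb(x)\le-cx^2$ for large $|x|$.

c. $0<\sigma_0\le\sigma\le\sigma_1$ and $0<\xi_0\le\xi\le\xi_1$.

d. $\int|z|^j\nu(dz)<\infty$ for all $j\ge2$.

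e. $I_4=1$.

**Assumption A2.** The process is stationary, and its marginal density satisfies $0<\pi_0\le\pi\le\pi_1$ on $A$.

Let $(\mathscr F_t)$ be the filtration generated by $X_0,W,L$, and let $(P_t)$ be the semigroup of $X$. Ergodicity is obtained in [S] from Masuda (2007). We use it in the following form.

**Proposition 1** (Xie and Zhang, 2020, Theorem 2.9 with $r=0$). *Assume A1 and set $V(x)=1+|x|$. Then $\pi(V)<\infty$, and there are $c_0,\theta>0$ such that, for all measurable $u$ with $|u|\le V$,*

$$|P_tu(x)-\pi(u)|\le c_0e^{-\theta t}V(x),\qquad t\ge0,\ x\in\mathbb R.\tag{2}$$

Their theorem applies because $\sigma$ is Lipschitz and uniformly elliptic, $\xi$ is Lipschitz and bounded, and the drift is dissipative with linear growth. Compensating the large jumps changes the drift only by a bounded function.

One expansion gives all the moments we need.

**Lemma 2.** *Under A1, for each even $p\ge4$ and uniformly in $x\in A$,*

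$$\big|\mathbb E_x(X_\Delta-x)^p-\Delta I_p\,\xi^p(x)\big|\lesssim\Delta^{3/2}.$$

## 3 Estimation of the jump coefficient

Put $f=\xi^4\mathbf 1_A$ and $T_{k\Delta}=(X_{(k+1)\Delta}-X_{k\Delta})^4/\Delta$. Write

$$T_{k\Delta}\mathbf 1_A(X_{k\Delta})=\bar f(X_{k\Delta})+F_{k\Delta},\qquad \bar f(x)=\mathbf 1_A(x)\,\mathbb E_x(X_\Delta-x)^4/\Delta .$$

By the Markov property, $\mathbb E(F_{k\Delta}|\mathscr F_{k\Delta})=0$, and $\Delta\,\mathbb E(F_{k\Delta}^2|\mathscr F_{k\Delta})=v(X_{k\Delta})$ for some function $v$. Lemma 2 with $p=4,8,16$ gives

$$|\bar f-f|\lesssim\sqrt\Delta,\qquad 0\le v\le I_8\xi^8+C\sqrt\Delta,\qquad \mathbb E\big(T_{k\Delta}^4\mathbf 1_A(X_{k\Delta})+F_{k\Delta}^4\big)\lesssim\Delta^{-3}.\tag{3}$$

### 3.1 Subspaces of approximation

The spaces $S_m\subset L^2(A)$ consist of functions that vanish outside $A$.

**Assumption A4.**

a. $S_0\subset S_1\subset\cdots$, with finite dimensions $1\le D_0<D_1<\cdots$.

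b. $\|t\|_\infty^2\le\phi_1D_m\|t\|_{L^2}^2$ for all $t\in S_m$.

c. Each $S_m$ has an $L^2$-orthonormal basis $(\psi_\lambda)$ such that, for every $\lambda$, at most $\phi_2$ indices $\lambda'$ satisfy $\psi_\lambda\psi_{\lambda'}\not\equiv0$.

Strict inequalities in (a) cost nothing, since a repeated space can be deleted. We do not need the approximation property A4d of [S].

Let $\mathscr M_n=\{m:D_m^2\le n\Delta/\ln n\}$ and $N=\max\mathscr M_n$. Let $f_m$ be the orthogonal projection of $f$ on $S_m$ for $\|\cdot\|_\pi$.

### 3.2 Adaptive estimator

As in [S], let $\hat f_m$ minimize $\gamma_n(t)=\frac1n\sum_{k=1}^n(T_{k\Delta}-t(X_{k\Delta}))^2$ over $S_m$. Let $\hat m$ minimize $\gamma_n(\hat f_m)+pen(m)$ over $\mathscr M_n$, where

$$pen(m)=\kappa\,\Xi\frac{D_m}{n\Delta},\qquad \Xi=\min\Big(\xi_1^8I_8,\ \frac{\phi_1}{\pi_0}\pi(\xi^8)I_8\Big).$$

**Theorem 3.** *Assume A1, A2 and A4, and let $\kappa>1$. There is a constant $K$ such that, if $n\Delta\ge K\ln n$,*

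$$\mathbb E\|\hat f_{\hat m}-f\|_n^2\lesssim\inf_{m\in\mathscr M_n}\Big(\|f-f_m\|_\pi^2+\Xi\frac{D_m}{n\Delta}\Big)+\frac1{n\Delta}+\Delta.\tag{4}$$

This is the inequality of [S, Theorem 8], and any $\kappa_0>1$ can serve as the universal constant there. It follows from two propositions. The first concerns the noise

$$\nu_n(t)=\frac1n\sum_{k=1}^nF_{k\Delta}\,t(X_{k\Delta}).$$

**Proposition 4.** *Assume A1, A2 and A4. Let $\varepsilon>0$ and $\mathscr M_n\ne\emptyset$. There is a random variable $R\ge0$ with $\mathbb ER\lesssim\frac1{n\Delta}+\Delta$ such that, for all $m\in\mathscr M_n$,*

$$\sup_{t\in S_m,\ \|t\|_\pi\le1}\nu_n^2(t)\le(1+\varepsilon)\,\Xi\frac{D_m}{n\Delta}+R.$$

**Proposition 5.** *Assume A1, A2 and A4, and let $0<\varepsilon<1$. There is a constant $K\ge D_0^2$ such that, if $n\Delta\ge K\ln n$, the event*

$$\Omega_n=\{\|t\|_\pi^2\le(1+\varepsilon)\|t\|_n^2\ \text{ for all }t\in S_N\}$$

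*satisfies $\mathbb P(\Omega_n^c)\le n^{-3}$.*

### 3.3 Estimated penalty and $L^2$-risk

**Corollary 6.** *Assume A1, A2, A4 and $n\Delta\ge K\ln n$, with $K$ large enough.*

(i) *Inequality (4) remains true if $\kappa\Xi$ is replaced in the penalty by a statistic $\hat\Gamma$ such that $\mathbb P(\hat\Gamma\notin[\kappa_1\Xi,\kappa_2\Xi])\lesssim n^{-3}$, for constants $1<\kappa_1\le\kappa_2$.*

(ii) *With the penalty of Theorem 3 or of* (i), *the clipped estimator $\check f=\min(\max(\hat f_{\hat m},0),n)$ satisfies*

$$\mathbb E\|\check f-f\|_{L^2(A)}^2\lesssim\inf_{m\in\mathscr M_n}\Big(\inf_{t\in S_m}\|f-t\|_{L^2(A)}^2+\Xi\frac{D_m}{n\Delta}\Big)+\frac1{n\Delta}+\Delta.$$

Part (i) turns a deviation bound for an estimator of $\Xi$, such as [S, Lemma 12], into an oracle inequality. We do not reprove that lemma. Part (ii) differs from [S, Corollary 9] by the clipping, which we add because on $\Omega_n^c$ the contrast may fail to determine $\hat f_m$ away from the observed points.

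### 3.4 The sampling condition

If $n\Delta<\ln n$, then $\mathscr M_n$ is empty and there is no estimator. The next result shows that $K$ cannot be taken independent of the model. It plays no part in the proof of Theorem 3.

**Proposition 7.** *Let $K\ge1$ and $r\ge0$ be integers, and let $\Delta=K\ln n/n$. There are a process and spaces satisfying Assumptions A1–A4 of* [S], *with A4d for all regularities $\alpha<r+1$, such that $\mathbb E\|\hat f_{\hat m}-f\|_n^2\to\infty$ for every $\kappa$. The right side of (4) stays bounded.*

## 4 Proofs

### 4.1 Proof of Lemma 2

Start the process at $x\in A$ and set $Y_s=X_s-x$. For even $p\ge2$, Itô's formula shows that $Y_t^p-\int_0^th_p(s)\,ds$ is a local martingale, where

$$h_p(s)=p\,b(X_s)Y_s^{p-1}+\binom p2\sigma^2(X_s)Y_s^{p-2}+\sum_{j=2}^p\binom pjI_j\,\xi^j(X_s)Y_s^{p-j}.$$

By A1, $|h_p(s)|\lesssim1+Y_s^p$. Gronwall's lemma then gives $\mathbb EY_{t\wedge\tau}^p\lesssim t$ for $t\le1$, uniformly along a localizing sequence of stopping times $\tau$. The same bound for $2p$ gives uniform integrability. Hence $\mathbb EY_t^p=\int_0^t\mathbb Eh_p(s)\,ds\lesssim t$.

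For $p\ge4$, every term of $h_p$ except $I_p\xi^p(X_s)$ contains a positive power of $Y_s$, and $\xi^p$ is Lipschitz. Therefore

$$\mathbb E|h_p(s)-I_p\xi^p(x)|\lesssim\mathbb E(|Y_s|+Y_s^p)\lesssim\sqrt s.$$

Integrating over $[0,\Delta]$ proves the lemma. ∎

### 4.2 Proof of Proposition 4

The following lemma is Delyon's supermartingale combined with the method of mixtures.

**Lemma 8.** *Let $d_1,\dots,d_n$ be square-integrable martingale differences in $\mathbb R^D$, for a filtration $(\mathscr G_k)$. Set*

$$M=\sum_kd_k,\qquad Q=\sum_k\Big(\tfrac13d_kd_k^\top+\tfrac23\mathbb E(d_kd_k^\top|\mathscr G_{k-1})\Big).$$

*For each $\rho>0$ there is a random variable $\Lambda>0$ with $\mathbb E\Lambda\le1$ and*

$$|M|^2\le(\rho+\|Q\|_{\rm op})\big(\operatorname{tr}Q/\rho+2\ln\Lambda\big).$$

*Proof.* The function $\ln(1+y+y^2/3)-y+y^2/6$ vanishes at $0$. Its derivative is $y^3/(9+9y+3y^2)$, which has the sign of $y$. So $e^{y-y^2/6}\le1+y+y^2/3$ for all real $y$. For $u\in\mathbb R^D$ and $y=u^\top d_k$, it follows that

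$$\mathbb E(e^{y-y^2/6}|\mathscr G_{k-1})\le\exp\big(\tfrac13\mathbb E(y^2|\mathscr G_{k-1})\big).$$

Successive conditioning gives $\mathbb E\exp(u^\top M-\frac12u^\top Qu)\le1$. Integrating over $u\sim\mathcal N(0,\rho^{-1}I)$, we get $\mathbb E\Lambda\le1$ for

$$\Lambda=\det(I+Q/\rho)^{-1/2}\exp\big(\tfrac12M^\top(\rho I+Q)^{-1}M\big).$$

To conclude, use $\ln\det(I+Q/\rho)\le\operatorname{tr}Q/\rho$ and $M^\top(\rho I+Q)^{-1}M\ge|M|^2/(\rho+\|Q\|_{\rm op})$. ∎

Choose a $\|\cdot\|_\pi$-orthonormal basis $\Phi=(\varphi_1,\dots,\varphi_{D_N})^\top$ of $S_N$ whose first $D_m$ elements span $S_m$, for each $m\le N$. By A2 and A4b,

$$\sum_{\lambda\le D_m}\varphi_\lambda^2(x)=\sup_{t\in S_m,\ \|t\|_\pi\le1}t^2(x)\le\frac{\phi_1}{\pi_0}D_m.\tag{5}$$

Take $d_k=\sqrt{\Delta/n}\,F_{k\Delta}\Phi(X_{k\Delta})$ and $\mathscr G_k=\mathscr F_{(k+1)\Delta}$. Let $M_m$ be the first $D_m$ coordinates of $M$, and let $Q_m$ be the corresponding block of $Q$. The supremum in the proposition equals $|M_m|^2/(n\Delta)$. With $g=v\,\Phi\Phi^\top$,

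$$Q=\frac1n\sum_{k=1}^ng(X_{k\Delta})+\frac1{3n}\sum_{k=1}^n\big(\Delta F_{k\Delta}^2-v(X_{k\Delta})\big)\Phi\Phi^\top(X_{k\Delta}).\tag{6}$$

**Mean of $Q$.** We have $\mathbb EQ=\pi(g)$, so $\|\mathbb EQ\|_{\rm op}\le\|v\|_\infty\le C$. By (3),

$$\operatorname{tr}\mathbb EQ_m\le I_8\,\pi\Big(\xi^8\sum_{\lambda\le D_m}\varphi_\lambda^2\Big)+C\sqrt\Delta D_m\le(\Xi+C\sqrt\Delta)D_m.$$

The two terms of the minimum defining $\Xi$ come from $\xi\le\xi_1$ and from (5), respectively.

**Variance of $Q$.** Let $U=\|Q-\mathbb EQ\|_{\rm F}$. By (5), $\|\Phi\Phi^\top\|_{\rm F}=|\Phi|^2\lesssim D_N$.

Put $\bar g=g-\pi(g)$. The function $y\mapsto\langle\bar g(x),\bar g(y)\rangle_{\rm F}$ is centred under $\pi$ and bounded by $CD_N^2$. Applying (2) to it gives

$$|\mathbb E\langle\bar g(X_{j\Delta}),\bar g(X_{k\Delta})\rangle_{\rm F}|\lesssim D_N^2e^{-\theta|j-k|\Delta}.$$

The terms of the second sum in (6) are martingale differences. By (3), each has expected squared norm at most $CD_N^2/\Delta$. Since $\sum_{k\ge0}e^{-\theta k\Delta}\lesssim1/\Delta$, we obtain

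$$\mathbb EU^2\lesssim\frac{D_N^2}{n\Delta}\le1.$$

This one variable controls every block:

$$\|Q_m\|_{\rm op}\le C+U,\qquad\operatorname{tr}Q_m\le(\Xi+C\sqrt\Delta)D_m+\sqrt{D_m}\,U.$$

**Conclusion.** Apply Lemma 8 to $M_m$ with $\rho=\sqrt{D_m}$, and call the resulting variable $\Lambda_m$. Set

$$Z=\ln\Big(1+\sum_{m\le N}\Lambda_m/D_m^2\Big).$$

The $D_m$ are distinct positive integers, so $\mathbb Ee^Z\le3$, and hence $\mathbb EZ^2\le6$. Moreover $\ln\Lambda_m\le Z+2\ln D_m$. Thus

$$|M_m|^2\le\big(\sqrt{D_m}+C+U\big)\big((\Xi+C\sqrt\Delta)\sqrt{D_m}+U+2Z+4\ln D_m\big).$$

Let $H=1+U+Z+\sqrt{\Delta D_N}$, which does not depend on $m$. Since $4\ln D_m\le\frac\varepsilon2\Xi\sqrt{D_m}+C$,

$$|M_m|^2\le\big(\sqrt{D_m}+CH\big)\big((1+\tfrac\varepsilon2)\Xi\sqrt{D_m}+CH\big)\le(1+\varepsilon)\Xi D_m+C'H^2.$$

Take $R=C'H^2/(n\Delta)$. Its expectation has the required order because $\mathbb EH^2\lesssim1+\Delta D_N$ and $D_N\le n\Delta$. ∎

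### 4.3 Proof of Proposition 5

Define $a$ by $n\Delta=a^6\ln n$, so that $D_N\le a^3$. By taking $K$ large, we may assume that $a$ exceeds any given constant. Let $\delta=\varepsilon\pi_0/(2\phi_2)$, and let $(\psi_\lambda)$ be the basis of $S_N$ given by A4c.

Let $w$ be one of the functions $\pm(\psi_\lambda\psi_{\lambda'}-\pi(\psi_\lambda\psi_{\lambda'}))$. By A2 and A4b, $|w|\le2\phi_1a^3$ and $\pi(w^2)\le\phi_1\pi_1a^3$. Set

$$s=a^{-4},\qquad h=1+a^{-5}V,\qquad q=\lceil a/\Delta\rceil,\qquad\ell=q\Delta\in[a,2a].$$

For large $a$ we have $|sw|\le1$, and so $\pi(e^{sw})\le1+s^2\pi(w^2)\le1+Ca^{-5}$. Consequently $\pi(e^{sw}h)\le1+Ca^{-5}$ and $e^{sw}h\le6V$. By (2), for large $a$,

$$P_\ell(e^{sw}h)\le1+Ca^{-5}+6c_0e^{-\theta a}V\le(1+Ca^{-5})\,h.$$

Iterate this inequality $p$ times, and use $h\ge1$, $\pi(h)\le2$ and Markov's inequality. For large $a$, this yields

$$\mathbb P\Big(\frac1p\sum_{j=1}^pw(X_{j\ell})>\delta\Big)\le2\exp\big(Cpa^{-5}-p\delta a^{-4}\big)\le2\exp\big(-p\delta a^{-4}/2\big).$$

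Split $\{1,\dots,n\}$ into its $q\le n$ residue classes modulo $q$. Each class has $p\ge\lfloor n/q\rfloor\ge\frac14a^5\ln n$ elements. By stationarity, the average of $w(X_{k\Delta})$ over a class exceeds $\delta$ with probability at most $2n^{-\delta a/8}$.

There are at most $2D_N^2\le2n$ functions $w$. So, outside an event of probability at most $4n^{2-\delta a/8}\le n^{-3}$,

$$|\langle\psi_\lambda,\psi_{\lambda'}\rangle_n-\pi(\psi_\lambda\psi_{\lambda'})|\le\delta\quad\text{for all }\lambda,\lambda'.$$

In that case, for $t=\sum t_\lambda\psi_\lambda$, Assumption A4c gives

$$\|t\|_\pi^2-\|t\|_n^2\le\delta\sum_{\psi_\lambda\psi_{\lambda'}\not\equiv0}|t_\lambda t_{\lambda'}|\le\delta\phi_2\|t\|_{L^2}^2\le\frac\varepsilon2\|t\|_\pi^2.$$

Since $(1+\varepsilon)(1-\varepsilon/2)\ge1$, the event $\Omega_n$ occurs. ∎

### 4.4 Proof of Theorem 3

Choose $\varepsilon\in(0,\frac12)$ with $(1+\varepsilon)/(1-2\varepsilon)\le\kappa$, and take $R$, $K$ and $\Omega_n$ from Propositions 4 and 5. Fix $m\in\mathscr M_n$. Write $\hat f=\hat f_{\hat m}$ and $t=\hat f-f_m\in S_{m\vee\hat m}$. Expanding the inequality $\gamma_n(\hat f)+pen(\hat m)\le\gamma_n(f_m)+pen(m)$ gives

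$$\|\hat f-f\|_n^2\le\|f_m-f\|_n^2+2\nu_n(t)+2\langle\bar f-f,t\rangle_n+pen(m)-pen(\hat m).$$

On $\Omega_n$, by Proposition 4,

$$\begin{aligned}2\nu_n(t)&\le(1-2\varepsilon)\|t\|_\pi^2+\frac1{1-2\varepsilon}\Big((1+\varepsilon)\Xi\frac{D_{m\vee\hat m}}{n\Delta}+R\Big)\\&\le(1-\varepsilon)\|t\|_n^2+pen(m)+pen(\hat m)+CR.\end{aligned}$$

By (3), $2\langle\bar f-f,t\rangle_n\le\frac\varepsilon2\|t\|_n^2+C\Delta$. Also, $\|t\|_n^2\le(1+\frac\varepsilon2)\|\hat f-f\|_n^2+C\|f_m-f\|_n^2$. Together these bounds give, on $\Omega_n$,

$$\frac{\varepsilon^2}4\|\hat f-f\|_n^2\le C\|f_m-f\|_n^2+2\,pen(m)+CR+C\Delta.\tag{7}$$

Since $\mathbb E\|f_m-f\|_n^2=\|f_m-f\|_\pi^2$, taking expectations and minimizing over $m$ gives the bound (4) for the part of the risk on $\Omega_n$.

Whichever space is selected, the vector $(\hat f(X_{k\Delta}))_k$ is an orthogonal projection of $(T_{k\Delta}\mathbf 1_A(X_{k\Delta}))_k$. Hence $\|\hat f\|_n^2\le\frac1n\sum_kT_{k\Delta}^2\mathbf 1_A(X_{k\Delta})$, and (3) gives $\mathbb E\|\hat f-f\|_n^4\lesssim\Delta^{-3}$. By the Cauchy–Schwarz inequality,

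$$\mathbb E\big(\|\hat f-f\|_n^2\mathbf 1_{\Omega_n^c}\big)\lesssim\Delta^{-3/2}n^{-3/2}\le\frac1{n\Delta}.\tag{8}$$

This completes the proof. ∎

### 4.5 Proof of Corollary 6

(i) Choose $\varepsilon$ according to $\kappa_1$, and intersect $\Omega_n$ with $\{\kappa_1\Xi\le\hat\Gamma\le\kappa_2\Xi\}$. On this event, (7) holds with $pen(m)\le\kappa_2\Xi D_m/(n\Delta)$. The bound (8) applies to its complement.

(ii) Take $K\ge\xi_1^4$. Then $0\le f\le n$, so $|\check f-f|\le\min(|\hat f-f|,n)$. On $\Omega_n$,

$$\|\hat f-f\|_\pi^2\le4\|\hat f-f_m\|_n^2+2\|f_m-f\|_\pi^2\le8\|\hat f-f\|_n^2+8\|f_m-f\|_n^2+2\|f_m-f\|_\pi^2,$$

and (4) applies. The event $\Omega_n^c$ contributes at most $n^2n^{-3}\le1/(n\Delta)$. Finally, by A2, the norms $\|\cdot\|_\pi$ and $\|\cdot\|_{L^2(A)}$ are equivalent. ∎

### 4.6 Proof of Proposition 7

We arrange that, with a probability that is not too small, the estimator nearly interpolates one observation that is followed by a jump. Throughout, $n$ is large.

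**The spaces.** Let $A=[0,2]$. Let $\chi(x)=\exp(-e^{1/x})$ on $(0,1)$, $\chi(x)=x^{r+1}$ on $[1,2)$, and $\chi=0$ elsewhere. Let $S_0$ be spanned by $\chi$.

For $m\ge1$, cut $A$ into intervals of length $l=2^{-m-K}$. Let $S_m$ be spanned by the piecewise polynomials of degree at most $r$ and by the functions $\chi\mathbf 1_{I\cup(I+1)}$, where $I$ runs over the intervals of the partition inside $[0,1)$. These spaces are nested, and $D_m=(2r+3)/l$.

An orthonormal basis consists of the local Legendre polynomials and the normalized residuals of the $\chi\mathbf 1_{I\cup(I+1)}$ after projection on them. Each residual is $O(l^{r+1})$ uniformly, by Taylor's formula. Its squared $L^2$-norm on $I+1$ is $c\,l^{2r+3}$. So every basis function is $O(l^{-1/2})$, and each of the disjoint sets $I\cup(I+1)$ supports $2r+3$ of them. This proves A4b and A4c. Property A4d for $\alpha<r+1$ is inherited from the piecewise polynomials.

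Since $D_1^2>K$, we have $\mathscr M_n=\{0\}$, and the right side of (4) is bounded.

**The process.** For a large $z\ge4$, take the stationary solution of

$$dX_t=-(X_t+z)\,dt+dW_t+dL_t,\qquad\nu=(\delta_z+\delta_{-z})/(2z^4).$$

Its marginal law is a Gaussian law convolved with another law, so its density is bounded, continuous and positive. The jumps are bounded and have finite activity, and $\Delta^2=O(1/n)$. Thus A1–A3 of [S] hold, and $f=\mathbf 1_A$.

Let $J=[-3z/2,-z/2]$. Suppose that $X_0\in J$, that there is no jump in $[0,1]$, and that $\sup_{[0,1]}|W|\le z/10$. Then $|X_t+z|\le e^{-t}z/2+z/5$ on $[0,1]$, so $X$ stays negative and $X_1\in J$. Fix $z$ so large that these conditions on $W$ and $L$ have probability at least $e^{-1/(10K)}$.

Started in $J$, the process then stays negative for a time $n\Delta=K\ln n$ with probability at least $cn^{-1/10}$. Also, one downward jump shows that $\mathbb P_x(X_\Delta\in J)\ge c\Delta$ for $x\in(0,1)$.

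**Records.** Put $\eta=1/(4\ln n)$. Call $k\in[1,1/\Delta]$ a *record* if $0<X_{k\Delta}<\eta$ and $X_{j\Delta}\le X_{k\Delta}-\Delta^3$ for all $j<k$. We claim that the expected number of records is at least $c\eta\Delta^{-1/3}$.

There is an event of positive probability, not depending on $n$, on which $X_0<0$, $X_{1/2}>1$, and the path is $\frac25$-Hölder on $[0,1]$ with a fixed constant. On this event, all sampled increments in $[0,1]$ are at most $\frac12\Delta^{1/3}$. The sampled path therefore first passes the levels $y_i=i\Delta^{1/3}$, for $1\le i\le\eta\Delta^{-1/3}-1$, at distinct indices and at positions below $\eta$.

All these indices are records, unless some $X_{k\Delta}$ with $k\le1/\Delta$ falls in one of the intervals $[y_i,y_i+\Delta^3)$. By stationarity, this exception has probability at most $\pi_1\Delta^{-1}\Delta^{-1/3}\Delta^3$, which tends to $0$. The claim follows.

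**The risk.** Let $E_k$ be the event that $k$ is a record, that $X_{(k+1)\Delta}\in J$, and that $X_{j\Delta}<0$ for $k<j\le n$. These events are disjoint, because on $E_k$ the largest of $X_\Delta,\dots,X_{n\Delta}$ is attained only at $k$. By the Markov property,

$$\mathbb P(E_k)\ge c\Delta n^{-1/10}\,\mathbb P(k\text{ is a record}).$$

On $(0,\eta)$, the derivative of $e^{1/x}$ is at most $-e^{1/\eta}=-n^4$. So on $E_k$, for all $j\le n$ other than $k$,

$$\chi(X_{j\Delta})\le e^{-n^4\Delta^3}\chi(X_{k\Delta})\le e^{-n}\chi(X_{k\Delta}).$$

Since $\chi$ and the $T_{j\Delta}$ are nonnegative, on $E_k$ we have

$$\hat f_0(X_{k\Delta})=\chi(X_{k\Delta})\frac{\sum_jT_{j\Delta}\chi(X_{j\Delta})}{\sum_j\chi^2(X_{j\Delta})}\ge\frac{T_{k\Delta}}2\ge\frac8\Delta.$$

Hence $\|\hat f_0-f\|_n^2\ge1/(n\Delta^2)$ on $E_k$. Summing over $k$,

$$\mathbb E\|\hat f_0-f\|_n^2\ge c\,\frac{\eta\,\Delta^{-1/3}n^{-1/10}}{n\Delta}\longrightarrow\infty.\qquad∎$$

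## References

[S] É. Schmisser. Non parametric estimation of the jump coefficient of a diffusion with jumps. Manuscript, Université de Lille.

Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *Adv. Neural Inf. Process. Syst.*, 24, 2011.

F. M. Bandi and T. H. Nguyen. On the functional estimation of jump-diffusion models. *J. Econometrics*, 116:293–328, 2003.

Y. Baraud, F. Comte and G. Viennet. Adaptive estimation in autoregression or β-mixing regression via model selection. *Ann. Statist.*, 29(3):839–875, 2001.

B. Bercu and T. Touati. New insights on concentration inequalities for self-normalized martingales. *Electron. Commun. Probab.*, 24, 2019. arXiv:1810.10590.

F. Comte, V. Genon-Catalot and Y. Rozenholc. Penalized nonparametric mean square estimation of the coefficients of diffusion processes. *Bernoulli*, 13(2):514–543, 2007.

V. H. de la Peña, T. L. Lai and Q.-M. Shao. *Self-Normalized Processes*. Springer, 2009.

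S. Delattre and S. Gaïffas. Nonparametric regression with martingale increment errors. *Stochastic Process. Appl.*, 121, 2011. arXiv:1010.6209.

B. Delyon. Exponential inequalities for sums of weakly dependent variables. *Electron. J. Probab.*, 14:752–779, 2009.

D. Hsu, S. M. Kakade and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.*, 17, 2012.

I. Kontoyiannis and S. P. Meyn. Spectral theory and limit theorems for geometrically ergodic Markov processes. *Ann. Appl. Probab.*, 13(1):304–362, 2003.

H. Masuda. Ergodicity and exponential β-mixing bounds for multidimensional diffusions with jumps. *Stochastic Process. Appl.*, 117(1):35–56, 2007.

H. Robbins and D. Siegmund. Boundary crossing probabilities for the Wiener process and sample sums. *Ann. Math. Statist.*, 41:1410–1429, 1970.

É. Schmisser. Non-parametric adaptive estimation of the drift for a jump diffusion process. *Stochastic Process. Appl.*, 124(1):883–914, 2014.

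É. Schmisser. Non parametric estimation of the diffusion coefficients of a diffusion with jumps. *Stochastic Process. Appl.*, 129(12):5364–5405, 2019.

L. Xie and X. Zhang. Ergodicity of stochastic differential equations with jumps and singular coefficients. *Ann. Inst. Henri Poincaré Probab. Stat.*, 56(1):175–229, 2020. Theorem numbering as in arXiv:1705.07402.
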